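# Fibonacci Numbers and the Maximal Order of Line-search Algorithms for Smooth Functions

Claude

*Autonomous unpublished manuscript*

We determine how fast a non-degenerate minimum of a smooth function of one variable can be located from exact evaluations at real points. For analytic functions and function values alone, the number of correct digits after $n$ evaluations can grow like $\varphi^n$, where $\varphi$ is the golden ratio, and no faster. This barrier applies to every algorithm, with unlimited memory and randomisation. It holds almost surely after an arbitrarily small multiple of an explicit Gaussian series is added to any given analytic function. The corresponding order is found for every Hölder smoothness $s>2$, and for evaluations that each return the first $\nu\leqslant s$ Taylor coefficients. In particular, parabolic interpolation has the best order obtainable from values of functions with Lipschitz second derivative. For a fixed number $n\geqslant3$ of values of a strongly convex function with $n+1$ bounded derivatives, and an initial error $\eta\to0$, the minimax error has exact order $\eta^{2F_{n-1}}$, where $F_n$ is the $n$th Fibonacci number.

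## 1. Introduction

A line-search algorithm can be judged by its worst case or by its behaviour on almost every problem, and the two verdicts need not agree. For unimodal functions, Kiefer [9] proved the minimax property of Fibonacci search among deterministic procedures. Its limiting form, the Golden Section, shrinks the uncertainty interval by the factor $1/\varphi$ per evaluation, where $\varphi=(1+\sqrt5)/2$. Convexity does not improve this worst case [17], although it can be exploited in practice [12]. Pronzato, Wynn and Zhigljavsky [13] represented comparison-based line searches as ergodic dynamic systems. They obtained factors arbitrarily close to $1/2$ for almost every position of the minimiser $x^*$, provided that the function is locally symmetric (see also [19]).

The usual source of local symmetry is smoothness. This raises the question studied here: if the function is smooth, and the algorithm may use everything it has observed, how fast can it converge on almost every problem?

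Interpolation gives superlinear convergence, with a number of correct digits growing like $\kappa^n$ for some *order* $\kappa>1$. Parabolic interpolation has order $1.3247\ldots$ [7, 2]. Tamir [14] showed that the order tends to $\varphi$ as the degree of the interpolating polynomial increases. Interpolation using derivatives, or other interpolating families, is treated in [15, 1]. We know of no earlier proof that these orders are best possible among all algorithms.

More is known about finding roots. Brent, Winograd and Wolfe [4] proved that function values cannot give a worst-case order greater than 2. The best order obtainable from $n$ values and one starting point is $2^{n-1}$ [10, 18], and the average cost under integrated Wiener measures was found up to a constant factor in [11].

Minimisation presents an additional difficulty. Two functions that agree at $x_1,\ldots,x_n$ differ by a multiple of
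$$\omega_n(x)=(x-x_1)\cdots(x-x_n).$$
Adding $\omega_n$ to a function moves a root $x^*$ by about $|\omega_n(x^*)|$, which is the product of the previous errors. It moves a minimiser by about $|\omega_n'(x^*)|$. This derivative has zeros between the observation points, and an algorithm can steer one of them towards $x^*$, for instance by placing two points almost symmetrically about it. Symmetry might therefore beat the golden ratio as an order, just as it beats the Golden Section as a rate.

We show that such a gain exists but cannot be compounded. Starting from an error $\eta$, successive interpolation with $n\geqslant3$ values of a sufficiently smooth, strongly convex function gives the error $O(\eta^{F_n})$. Balancing the last point against the others gives $O(\eta^{2F_{n-1}})$, and this is minimax (Theorem 4). It is a counterpart of Kiefer's theorem for smooth functions, with the Fibonacci numbers in the exponent.

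Over an infinite horizon, no algorithm has order greater than $\varphi$ on analytic functions, even with positive probability under the Gaussian priors of Section 4. We find the corresponding maximal order for every Hölder smoothness $s>2$, with or without derivatives (Theorems 1 and 2). This determines the number of evaluations needed for a given accuracy up to an additive constant, both in the worst case and on average (Corollary 1).

The method is to associate with an arbitrary algorithm a dynamic process formed by the logarithms of its errors. The zeros of $\omega_n'$ are known *before* the $n$th observation is made, so they are themselves estimates of $x^*$ based on $n-1$ observations. It follows that any digits gained by cancellation are paid for by placing the observation point further from $x^*$ than necessary. A linear potential function shows that the payment exceeds the gain. The use of multiples of $\omega_n$ as perturbations goes back to work on root finding such as [4], and Gaussian conditioning under adaptive observation is standard [16].

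Section 2 defines the algorithms and the candidate orders, and Section 3 shows that these orders are attained. The dynamic process is constructed in Section 4 and its asymptotic behaviour is derived in Section 5. Section 6 gives examples. The case of a fixed sample size is solved in Section 7, and Section 8 concludes.

## 2. Algorithms and orders

Throughout, $\nu\geqslant1$ is an integer and $s\in(2,\infty]$ satisfies $s\geqslant\nu$. The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$. For finite $s$ we write $s=r+\alpha$, with $r$ an integer and $0<\alpha\leqslant1$.

**Definition 1.** For finite $s$, let $X^s(M)$ be the set of $f\in C^r[0,1]$ such that
$$\|f^{(l)}\|\leqslant M\quad(0\leqslant l\leqslant r),\qquad |f^{(r)}(x)-f^{(r)}(y)|\leqslant M|x-y|^\alpha .$$
Let $X^\infty(M)$ be the set of $f$ with $\|f^{(l)}\|\leqslant M^{l+1}l!$ for all $l\geqslant0$. Put $X^s=\bigcup_MX^s(M)$. The class $U^s$ consists of the $f\in X^s$ whose derivative has exactly one zero $x^*$ in $[0,1]$, with $0<x^*<1$ and $f''(x^*)>0$.

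Thus $s=3$ means that $f''$ is Lipschitz, and $s=\infty$ means that $f$ is real analytic.

**Definition 2.** At iteration $n\geqslant1$, an **algorithm** chooses a node $x_n\in[0,1]$, observes
$$f(x_n),f'(x_n),\ldots,f^{(\nu-1)}(x_n),$$
and produces an estimate $z_n\in[0,1]$. This counts as one **evaluation**. The points $z_n$ and $x_{n+1}$ are arbitrary Borel functions of the first $n$ observations and of a random seed independent of $f$. We put $z_0=1/2$.

The estimates need not be nodes, and the nodes need not be distinct or converge.

**Definition 3.** For $i\geqslant1$, let $b_i$ be the length of $[\nu(i-1),\nu i]\cap[1,s]$. The **critical order** $\kappa=\kappa(s,\nu)$ is the solution in $(1,\infty)$ of
$$\sum_{i\geqslant1}b_i\kappa^{-i}=1. \tag{1}$$

The solution exists and is unique, since $b_i\leqslant\nu$ and $\sum b_i=s-1>1$. Put $q=\lfloor s/\nu\rfloor\geqslant1$, with $q=\infty$ if $s=\infty$. Then $b_1=\nu-1$ and $b_i=\nu$ for $2\leqslant i\leqslant q$. For finite $s$ we have $b_{q+1}=s-\nu q$, and the later terms vanish.

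**Example 1.** For $s=\infty$, equation (1) reduces to $\kappa^2=\nu\kappa+1$. In particular, $\kappa(\infty,1)=\varphi$.

**Example 2.** For $\nu=1$ and $s=2+\beta$ with $0<\beta\leqslant1$, it reduces to $\kappa^3=\kappa+\beta$.

## 3. Interpolation algorithms

The ideas in this section are classical [2, 7, 14, 15]. We give the proofs because we need fractional smoothness, the limiting order for $s=\infty$, and convergence without a good starting point.

Given distinct nodes $x_1,\ldots,x_n$, let $t_1,t_2,\ldots$ be the list $x_n,x_{n-1},\ldots,x_1$ with each entry repeated $\nu$ times. For finite $s$, put $N=r+1$ and assume $\nu n\geqslant N$. For $s=\infty$, put $N=\nu n$ and $\alpha=1$, and assume $N\geqslant3$. Let $p_n$ be the Hermite interpolant of $f$ at $t_1,\ldots,t_N$, of degree less than $N$. Let $M_n$ be the Hölder constant of $f^{(N-1)}$ for the exponent $\alpha$.

**Lemma 1.** *If $I_1\subseteq\cdots\subseteq I_n\subseteq[0,1]$ are closed intervals with $x_{n+1-i}\in I_i$, then*
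$$\sup_{I_1}|f'-p_n'|\leqslant M_n\prod_{i=1}^n|I_i|^{b_i}.$$

**Proof.** Put $u=f-p_n$ and $J_j=I_{\lceil j/\nu\rceil}$. The interval $J_j$ contains $t_1,\ldots,t_j$, so by Rolle's theorem it contains a zero of $u^{(j-1)}$ for $j\leqslant N$. Since $p_n^{(N-1)}$ is constant,
$$\sup_{J_N}|u^{(N-1)}|\leqslant M_n|J_N|^\alpha,\qquad 
\sup_{J_j}|u^{(j-1)}|\leqslant|J_j|\sup_{J_{j+1}}|u^{(j)}|\quad(2\leqslant j<N).$$
Hence $|u'|\leqslant M_n|J_2|\cdots|J_{N-1}||J_N|^\alpha$ on $J_2\supseteq I_1$. The total exponent of $|I_i|$ in this product is $b_i$. □

**Theorem 1.** *There is a deterministic algorithm, depending only on $s$ and $\nu$, such that for every $f\in U^s$ and some $c=c(f)>0$,*
$$|z_n-x^*|\leqslant4\exp(-c\kappa^n)\quad\text{for all }n.$$
*If it is known in advance that $f\in X^s(M)$ and $f''\geqslant1$, then a version of the algorithm achieves this with $c$ depending only on $s,\nu$ and $M$.*

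**Proof.** Put
$$T_n=\sum_{i=1}^nb_i(n+1-i)-(n+1)=O(n^2).$$
Choose $n_0=n_0(s,\nu)$ so that, for all $n\geqslant n_0$, the polynomial $p_n$ is defined, $T_n\geqslant1$, and also $T_n\geqslant n^2/4$ if $s=\infty$. This is possible because $\sum b_i>1$, and because $b_i\geqslant1$ for all $i\geqslant2$ when $s=\infty$.

The algorithm makes trials $A=1,2,\ldots$, numbering the nodes afresh in each. In trial $A$, put $R_n=\exp(-\kappa^n-An)$. Use the Golden Section to enclose $x^*$ in an interval of length at most $R_{n_0}$, and take distinct nodes $x_1,\ldots,x_{n_0}$ in it. For $n\geqslant n_0$, let $x_{n+1}$ be the first rational $x\in[0,1]\setminus\{x_1,\ldots,x_n\}$, in a fixed enumeration, such that
$$|x-x_n|<2R_n,\qquad |p_n'(x)|<R_{n+1}/A. \tag{2}$$
If there is none, begin the next trial. The estimate is always the last point evaluated.

Since $R_{j+1}\leqslant R_j/2$, the intervals $[x_j-4R_j,x_j+4R_j]$ decrease with $j$. Lemma 1 therefore shows that, for $x\in[0,1]$ with $|x-x_n|\leqslant4R_n$,
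$$|f'(x)-p_n'(x)|\leqslant M_n\prod_{i=1}^n(8R_{n+1-i})^{b_i}\leqslant R_{n+1}\exp\big((K-A)T_n\big). \tag{3}$$
Here $K$ depends only on $s$, $\nu$ and an $M$ with $f\in X^s(M)$. The second inequality uses
$$\sum_{i=1}^nb_i\kappa^{n+1-i}\geqslant\kappa^{n+1}-\frac{\nu\kappa}{\kappa-1},$$
together with $M_n\leqslant M$ for finite $s$ and $M_n\leqslant M^{\nu n+1}(\nu n)!$ for $s=\infty$.

Suppose that a trial never ends. Its nodes converge to a point $y$ with $|x_n-y|\leqslant4R_n$. The right-hand side of (3) tends to zero, so (2) gives $f'(y)=0$, that is, $y=x^*$.

It remains to show that some trial never ends. There is $\mu>0$ with $|f'(x)|\geqslant\mu|x-x^*|$ on $[0,1]$. Take $A\geqslant2/\mu$ with $\exp(K-A)<1/A$. Suppose that $|x_n-x^*|\leqslant R_n$, as is the case for $n=n_0$. By (3), all points sufficiently near $x^*$ satisfy (2), so the trial continues. Moreover,
$$\mu|x_{n+1}-x^*|\leqslant|f'(x_{n+1})|\leqslant2R_{n+1}/A\leqslant\mu R_{n+1}.$$
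By induction this trial, if reached, never ends.

If $m$ evaluations precede the node $x_1$ of the endless trial, the assertion holds with $c=\kappa^{-m}$. When $M$ is known and $f''\geqslant1$, we can start with a sufficiently large $A$, and then $m$ is bounded in terms of $s,\nu$ and $M$. □

## 4. The dynamic process

We now fix an arbitrary algorithm. In Sections 4 and 5, $C$ denotes positive constants depending only on $s$ and $\nu$.

### 4.1. Random functions

Let $G=\sum_a\xi_ag_a$, where the $\xi_a$ are independent standard normal variables and the functions $g_a$ are as follows.

For $s=\infty$, take $g_l(x)=x^l/l!$ for $l\geqslant0$. Almost surely $|\xi_l|=O(l+1)$, so $G$ is entire and $\|G^{(l)}\|=O(l+1)$.

For finite $s$, fix an infinitely differentiable function $\chi$ equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Take
$$g_{jml}(x)=(j+1)^{-3}\,2^{-js}\,(2^jx-m)^l\chi(2^jx-m), \tag{4}$$
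for integers $j\geqslant0$, $0\leqslant m\leqslant2^j$ and $0\leqslant l\leqslant\nu q$. Almost surely $\max_{m,l}|\xi_{jml}|=O(j+1)$, and at each level $j$ the supports have bounded overlap. For $i\leqslant r+1$, the $i$th derivative of the sum at level $j$ is thus $O((j+1)^{-2}2^{j(i-s)})$. Its $r$th derivative therefore has Hölder constant $O((j+1)^{-2})$ for the exponent $\alpha$. Summing over $j$ gives $G\in X^s$ almost surely.

The algorithm is applied to $f=f_0+G$, where $f_0\in X^s$ is arbitrary and may be known to the algorithm.

### 4.2. Points known to the algorithm

For $n\geqslant0$, let $Z_n\subset[0,1]$ consist of the estimates $z_0,\ldots,z_n$, the nodes $x_1,\ldots,x_{n+1}$, and the zeros of the derivatives of all the polynomials
$$\prod_{i\in T}(x-x_i),\qquad\varnothing\neq T\subseteq\{1,\ldots,n+1\}.$$
These sets increase with $n$. The elements of $Z_n$ can be listed as at most $4^{n+1}$ Borel functions of the seed and the first $n$ observations.

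Put $v_{x,l}=(g_a^{(l)}(x))_a\in\ell^2$, and let $V_n$ be the span of the $v_{x_i,l}$ with $i\leqslant n$ and $l<\nu$. Define
$$\sigma_n(z)=\operatorname{dist}(v_{z,1},V_n).$$
Suppose that a non-zero finite combination $h=\sum c_ag_a$ vanishes with its first $\nu-1$ derivatives at $x_1,\ldots,x_n$. Then $(c_a)$ is orthogonal to $V_n$, and so
$$\sigma_n(z)\geqslant\frac{|h'(z)|}{(\sum c_a^2)^{1/2}}. \tag{5}$$
In both families of Section 4.1, one of the $g_a$ equals $x$ on $[0,1]$. Hence $\sigma_0\geqslant1$.

**Lemma 2.** *Let $0<\delta<1$. With probability at least $1-\delta$,*
$$|f'(z)|\geqslant\delta\,8^{-n-1}\sigma_n(z)\quad\text{for all }n\geqslant0\text{ and }z\in Z_n. \tag{6}$$
*The same is true if $(g_a)$ is any finite family of polynomials.*

**Proof.** Conditionally on the seed and the first $n$ observations, $f$ is Gaussian. The conditional covariance of $f^{(l)}(x)$ and $f^{(l')}(x')$ is the scalar product of the projections of $v_{x,l}$ and $v_{x',l'}$ onto $V_n^\perp$. This follows by induction. Once the first $n$ observations are fixed, so is $x_{n+1}$, and the next step conditions a Gaussian law on $\nu$ fixed linear functionals.

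For each listed element $z$ of $Z_n$, the variable $f'(z)$ is therefore conditionally normal with variance $\sigma_n(z)^2$. Whatever its mean, $\Pr(|f'(z)|<t\sigma_n(z))\leqslant t$ for $t>0$. The probability that (6) fails is at most $\sum_{n\geqslant0}4^{n+1}\delta8^{-n-1}=\delta$. □

The rest of the analysis is deterministic. Fix a realisation, and let $x^*$ be any zero of $f'$.

**Definition 4.** Let $\rho_1\leqslant\cdots\leqslant\rho_n$ be the distances from $x^*$ to $x_1,\ldots,x_n$ in increasing order, with $\rho_i=1$ for $i>n$. Let $e_n=\operatorname{dist}(x^*,Z_n)$. The **state** at iteration $n$ consists of the non-negative numbers
$$H_n=-\log e_n,\qquad d_i(n)=-\log\rho_i\quad(i\geqslant1).$$
For $n\geqslant1$, the **deficit** is $\Delta_n=H_{n-1}-d_1(n)$.

The deficit measures how much less accurate the best node is than the best point of $Z_{n-1}$. All $n$ nodes belong to $Z_{n-1}$, and one node is added at each iteration. Thus
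$$\Delta_n\geqslant0,\qquad d_{i+1}(n)\leqslant d_i(n-1). \tag{7}$$

### 4.3. Perturbations that preserve the observations

The next lemma limits cancellation in the derivative of a polynomial with real zeros. Its second part is a quantitative use of Laguerre's inequality $(\omega')^2\geqslant\omega\omega''$.

**Lemma 3.** *Let $1\leqslant k\leqslant n$, let $t_1,\ldots,t_k$ be the $k$ nodes nearest to $x^*$ in order of distance, and put $\omega(x)=\prod_{i=1}^k(x-t_i)$. Assume $e_{n-1}>0$.*

*(i) If $8n\rho_1\leqslant\rho_2$ and $|z-x^*|\leqslant\rho_1$, then $|\omega'(z)|\geqslant2^{-k}\rho_2\cdots\rho_k$.*

*(ii) If $|z-x^*|\leqslant e_{n-1}/2$, then*
$$|\omega(z)|\geqslant2^{-k}\rho_1\cdots\rho_k,\qquad|\omega'(z)|\geqslant\frac{e_{n-1}}{9k\rho_1^2}\,|\omega(z)|.$$

**Proof.** In (i) we have $|z-t_1|\leqslant2\rho_1$ and $|z-t_i|\geqslant\rho_i/2$ for $i\geqslant2$. In the identity
$$\omega'(z)=\Big(1+\sum_{i=2}^k\frac{z-t_1}{z-t_i}\Big)\prod_{i=2}^k(z-t_i),$$
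the sum has modulus at most $4k\rho_1/\rho_2\leqslant1/2$. This proves (i).

In (ii) we have $\rho_i/2\leqslant|z-t_i|\leqslant3\rho_i/2$ for all $i$, which gives the first inequality. Put $\psi=\omega'/\omega$. Since the nodes are real,
$$|\psi'(z)|=\sum_{i=1}^k\frac1{(z-t_i)^2}\geqslant\frac4{9\rho_1^2}.$$
All zeros of $\omega$ and $\omega'$ belong to $Z_{n-1}$, so they are at distance at least $e_{n-1}/2$ from $z$. Consequently,
$$\left|\frac{\psi'(z)}{\psi(z)}\right|=\left|\frac{\omega''(z)}{\omega'(z)}-\frac{\omega'(z)}{\omega(z)}\right|\leqslant\frac{4k}{e_{n-1}}.$$
Together these give $|\psi(z)|\geqslant e_{n-1}/(9k\rho_1^2)$. □

**Lemma 4.** *Let $\omega$ be as in Lemma 3 with $k=\min(q,n)$. Assume that $\rho_1>0$ and that $z\in[0,1]$ satisfies $|z-x^*|\leqslant\rho_2/2$. Then $\sigma_n(z)\geqslant\Gamma\,|(\omega^\nu)'(z)|$, where*
$$\Gamma=\begin{cases}2^{-\nu n}/(\nu n)!&\text{if }s=\infty,\\[2pt]
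C^{-1}\rho_{q+1}^{\,b_{q+1}}\,(1+d_{q+1}(n))^{-3}&\text{if }s<\infty.\end{cases}$$

**Proof.** For $s=\infty$, apply (5) to $h=\omega^\nu$. This polynomial has degree $\nu n$, and the moduli of its coefficients sum to at most $2^{\nu n}$.

For finite $s$, put $\rho=\rho_{q+1}\geqslant\rho_2$. Choose $j$ with $\rho/12<2^{-j}\leqslant\rho/6$, and let $m$ be an integer nearest to $2^jz$. Write $y=2^jx-m$ and $y_i=2^jt_i-m$, and set
$$h(x)=(j+1)^{-3}2^{-js}\chi(y)\prod_{i=1}^k(y-y_i)^\nu.$$
The support of $h$ lies within $5\rho/12$ of $z$, whereas any node other than $t_1,\ldots,t_k$ is at distance at least $\rho/2$ from $z$. Thus $h$ vanishes to order $\nu$ at all the nodes.

We have $|y_i|\leqslant\frac12+\frac32\rho\,2^j<19$. Hence $h$ is a combination of the functions (4) whose coefficients have moduli summing to at most $20^s$. Near $z$,
$$h=(j+1)^{-3}2^{-j(s-\nu k)}\omega^\nu.$$
Either $k=q$ or $\rho=1$, so $2^{-j(s-\nu k)}\geqslant12^{-s}\rho^{\,b_{q+1}}$. Also $j+1\leqslant C(1+d_{q+1}(n))$. The result follows from (5). □

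### 4.4. Evolution of the state

**Lemma 5.** *Assume (6), and put $B=\log\big((2+\|f''\|)/\delta\big)$. Then every $H_n$ is finite, $H_0\leqslant4B$, and for $n\geqslant1$*
$$H_n\leqslant\sum_{i\geqslant1}b_id_i(n)+\Delta_n+\zeta_n, \tag{8}$$
*where $\zeta_n=B+Cn^2+3\log(1+H_{n-1})$.*

**Proof.** Let $z$ be a point of $Z_n$ nearest to $x^*$. Since $|f'(z)|\leqslant\|f''\|e_n$, inequality (6) gives
$$H_n\leqslant B+(n+1)\log8-\log\sigma_n(z). \tag{9}$$
As $\sigma_0\geqslant1$ and $B\geqslant\log2$, we get $H_0\leqslant4B$. Let $n\geqslant1$ and assume that $H_{n-1}$ is finite. Note that $e_n\leqslant e_{n-1}\leqslant\rho_1$ and that $d_i(n)\leqslant H_{n-1}$ for all $i$. There are three cases.

If $e_n\leqslant e_{n-1}/2$, Lemma 3(ii) with $k=\min(q,n)$ gives
$$|(\omega^\nu)'(z)|\geqslant\frac{2^{-\nu k}}{9k}\;\frac{e_{n-1}}{\rho_1}\;\rho_1^{\nu-1}(\rho_2\cdots\rho_k)^\nu .$$
Since $e_{n-1}/\rho_1=\exp(-\Delta_n)$, Lemma 4 and (9) give (8).

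If $\nu=1$ and $8n\rho_1\leqslant\rho_2$, then Lemma 3(i), Lemma 4 and (9) give (8), even without the term $\Delta_n$.

In the remaining case,
$$H_n\leqslant H_{n-1}+\log2=d_1(n)+\Delta_n+\log2.$$
If $\nu\geqslant2$, then $b_1\geqslant1$ and (8) follows. If $\nu=1$, then $d_1(n)\leqslant d_2(n)+\log(8n)$ and $b_2=1$, so (8) follows again. □

The sum in (8) corresponds to the interpolation bound of Lemma 1. Apart from $\zeta_n$, the additional accuracy obtainable by cancellation is at most the deficit.

## 5. Asymptotic rates

### 5.1. The maximal order

**Theorem 2.** *Let $f=f_0+\tau G$, with $f_0\in X^s$, $\tau>0$ and $G$ as in Section 4.1. There is a constant $C=C(s,\nu)$ with the following property. For every algorithm and every $0<\delta<1$, with probability at least $1-\delta$,*
$$|z_n-x^*|\geqslant\left(\frac{\delta}{2+\|f''\|/\tau}\right)^{C\kappa^n}$$
*for all $n\geqslant0$ and all zeros $x^*$ of $f'$. In particular, $-\log|z_n-x^*|=O(\kappa^n)$ almost surely.*

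**Proof.** Dividing $f$ by $\tau$, we may assume $\tau=1$. We work on the event (6). Define
$$w_i=\sum_{j\geqslant1}b_{i+j}\kappa^{-j},\qquad\Phi_n=H_n+\sum_{i\geqslant1}w_id_i(n).$$
Then $w_0=1$ by (1), and $b_i+w_i=\kappa w_{i-1}$ for $i\geqslant1$. Using (8), the identity $d_1(n)=H_{n-1}-\Delta_n$ and then (7), we obtain
$$\begin{aligned}
\Phi_n&\leqslant\Delta_n+\kappa d_1(n)+\kappa\sum_{i\geqslant1}w_id_{i+1}(n)+\zeta_n\\
&\leqslant\kappa\Phi_{n-1}-(\kappa-1)\Delta_n+\zeta_n .
\end{aligned} \tag{10}$$

To control $\zeta_n$, first use $\log(1+H_{n-1})\leqslant\Phi_{n-1}$. This gives
$$\Phi_n\leqslant(\kappa+3)\Phi_{n-1}+B+Cn^2 .$$
Since $\Phi_0=H_0\leqslant4B$ and $B\geqslant\log2$, it follows that $1+\Phi_n\leqslant BC^{n+1}$. Substitution in the definition of $\zeta_n$ now yields $\zeta_n\leqslant CBn^2$.

Divide (10) by $\kappa^n$ and sum. As $\sum n^2\kappa^{-n}<\infty$, we get
$$\kappa^{-n}\Phi_n+(\kappa-1)\sum_{m=1}^n\kappa^{-m}\Delta_m\leqslant CB. \tag{11}$$
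Therefore $-\log|z_n-x^*|\leqslant H_n\leqslant\Phi_n\leqslant CB\kappa^n$, as required. The last assertion follows on letting $\delta$ tend to zero. □

**Remark 1.** The conclusion holds for every $f_0$. The functions on which a given algorithm has order greater than $\kappa$ thus form a null set for every translate of the law of $G$. This is the notion of 'almost every function' known as prevalence [6].

### 5.2. Convergence of the renormalised process

The natural renormalisation here is division of the state by $\kappa^n$. In contrast with the chaotic systems of [13], the renormalised accuracy of the nodes converges, whatever the algorithm.

**Theorem 3.** *In the setting of Theorem 2, almost surely, for every zero $x^*$ of $f'$ the limit*
$$c=\lim_{n\to\infty}\kappa^{-n}\log\frac1{|x_{n+1}-x^*|}$$
*exists and is finite, and*
$$\limsup_{n\to\infty}\kappa^{-n}\log\frac1{|z_n-x^*|}\leqslant c.$$

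**Proof.** Again take $\tau=1$. It suffices to work on the event (6) for an arbitrary $\delta$. Put $u_n=\kappa^{-n}H_n$ and $\pi_i=b_i\kappa^{-i}$. By (1), $(\pi_i)$ is a probability distribution, and its mean is finite. Its support has greatest common divisor 1, since it contains 1 if $\nu\geqslant2$, and contains 2 and 3 if $\nu=1$. Define
$$\gamma_n=u_n-\sum_{i=1}^n\pi_iu_{n-i}\qquad(n\geqslant0).$$

By (7), $d_i(n)\leqslant H_{n-i}$ for $i\leqslant n$. Hence (8) gives $\gamma_n\leqslant\kappa^{-n}(\Delta_n+\zeta_n)$ for $n\geqslant1$. These upper bounds are summable, by (11) and the bound on $\zeta_n$. On the other hand,
$$\sum_{n=0}^N\gamma_n=\sum_{m=0}^Nu_m\Big(1-\sum_{i=1}^{N-m}\pi_i\Big)\geqslant0.$$
Thus $\sum|\gamma_n|<\infty$.

Let $Q_0=1$ and $Q_n=\sum_{i=1}^n\pi_iQ_{n-i}$. Under the conditions just checked, the renewal theorem [5, Chapter XIII] states that $Q_n\to1/\sum i\pi_i$. Since $u_n=\sum_{m=0}^n\gamma_mQ_{n-m}$, dominated convergence shows that $u_n$ has a finite limit $c\geqslant0$. This gives the bound for $z_n$.

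By (11), $\kappa^{-n}\Delta_{n+1}\to0$, so $\kappa^{-n}d_1(n+1)\to c$. If $c=0$, the assertion about the nodes follows from
$$0\leqslant-\log|x_{n+1}-x^*|\leqslant d_1(n+1).$$
If $c>0$, then $d_1(n+1)>d_1(n)$ for large $n$, so that $x_{n+1}$ is the nearest node and the second inequality is an equality. □

### 5.3. The number of evaluations

Fix $M\geqslant3$, and let
$$\mathcal F=\{f\in X^s(M):f''\geqslant1,\ f'(0)<0<f'(1)\}\subset U^s.$$
The probability that $f=(x-\frac12)^2+\tau G$ belongs to $\mathcal F$ tends to 1 as $\tau\to0$. Fix $\tau>0$ for which it is at least $1/2$, and let $P$ be the law of $f$ conditioned on $\mathcal F$.

**Corollary 1.** *As $\varepsilon\to0$, the least number of evaluations needed to locate $x^*$ to within $\varepsilon$ on $\mathcal F$ is*
$$\frac{\log\log(1/\varepsilon)}{\log\kappa}+O(1)$$
*in each of the following settings:*

*(i) the algorithm is deterministic and the number of evaluations is fixed;*

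*(ii) the algorithm is randomised, the number of evaluations is fixed, and success is required with probability at least $1/2$ for each $f\in\mathcal F$;*

*(iii) the algorithm has a stopping rule and always succeeds on $\mathcal F$, and the number of evaluations is averaged over $P$ and the seed.*

**Proof.** Theorem 1 gives the upper bound in all three settings. On $\mathcal F$ we have $2+\|f''\|/\tau\leqslant K$, where $K=2+2M^3/\tau$. Apply Theorem 2 with $\delta=2K\varepsilon^{1/(C\kappa^n)}$ to obtain
$$\Pr\big(f\in\mathcal F,\ |z_n-x^*|\leqslant\varepsilon\big)\leqslant2K\exp\big(-C^{-1}\kappa^{-n}\log(1/\varepsilon)\big). \tag{12}$$
The inequality is trivial if this $\delta$ is at least 1. In (i) and (ii), the left-hand side is at least $1/4$, which gives the lower bound.

In (iii), let $N$ be the stopping time, and keep the estimate constant after it. Put $N_0=\lfloor\log\log(1/\varepsilon)/\log\kappa\rfloor$. By (12),
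$$\sum_{n<N_0}\Pr(N\leqslant n\mid f\in\mathcal F)\leqslant4K\sum_{j\geqslant1}\exp(-\kappa^j/C)=O(1).$$
The mean of $N$ is therefore at least $N_0-O(1)$. □

## 6. Examples

Some values of the maximal order $\kappa(s,\nu)$ are as follows.

| Observed at each node | $s=3$ | $s=4$ | $s=5$ | analytic |
|---|---|---|---|---|
| $f$ | 1.3247 | 1.4656 | 1.5342 | 1.6180 |
| $f,f'$ | 1.6180 | 2 | 2.1479 | 2.4142 |
| $f,f',f''$ | 2 | 2.4142 | 2.7321 | 3.3028 |

**Example 1 (continued).** The limit $\varphi$ in [14] is a barrier for all derivative-free line searches on analytic functions. Observing $f'$ together with $f$ raises the barrier to $1+\sqrt2$. This divides the necessary number of evaluations asymptotically by
$$\frac{\log(1+\sqrt2)}{\log\varphi}\approx1.83.$$

**Example 2 (continued).** Every $f\in U^{2+\beta}$, with $0<\beta\leqslant1$, satisfies
$$f(x)=f(x^*)+\tfrac12f''(x^*)(x-x^*)^2+O(|x-x^*|^{2+\beta}).$$
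This is the local symmetry condition of [13, Section 7] with leading exponent 2. Here $p_n$ is the parabola through the last three observations. Its order, the solution of $\kappa^3=\kappa+\beta$, cannot be improved on $U^{2+\beta}$ by storing more points or by randomising.

**Example 3.** For $\nu=2$ and $s=4$, the polynomial $p_n$ is the cubic matching the values and slopes at the last two nodes. Its order 2 is maximal for functions with Lipschitz third derivative.

**Example 4.** Suppose that an algorithm repeatedly uses a node which does not improve on the preceding one, as can happen with a symmetric pair or a finite difference. More generally, suppose that
$$|x_{n+1}-x^*|\geqslant|x_n-x^*|^\theta$$
for some $\theta<\kappa$ and infinitely many $n$. The limit in Theorem 3 then satisfies $\kappa c\leqslant\theta c$, so $c=0$. Almost surely on this event, the estimates have only $o(\kappa^n)$ correct digits.

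## 7. Fixed sample size and the gain from symmetry

In this section $\nu=1$, and $F_0=0$, $F_1=F_2=1,\ldots$ are the Fibonacci numbers. Fix $n\geqslant3$ and $M\geqslant3$. Let $\mathcal G_n(\eta)$ be the class of $f\in C^{n+1}[0,1]$ such that $\|f^{(l)}\|\leqslant M$ for $0\leqslant l\leqslant n+1$, $f''\geqslant1$, and $f'$ vanishes at a point $x^*$ with $|x^*-\frac12|\leqslant\eta$. The minimax error is
$$\mathcal E_n(\eta)=\inf\ \sup_{f\in\mathcal G_n(\eta)}\mathbb E\,|z_n-x^*|.$$
The infimum is over all algorithms, which may depend on $n,M$ and $\eta$, and the expectation is over the seed.

**Theorem 4.** *There are positive constants $c_1,c_2$, depending only on $n$ and $M$, such that for all sufficiently small $\eta$,*
$$c_1\eta^{2F_{n-1}}\leqslant\mathcal E_n(\eta)\leqslant c_2\eta^{2F_{n-1}}.$$
*The upper bound is achieved by a deterministic algorithm.*

The construction chooses a node so as to cancel a leading error term. This device was used for root finding by Brent [3] and Kacewicz [8].

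**Proof.** Constants in this proof depend only on $n$ and $M$.

*Upper bound.* Let $W=[\frac12-5\eta,\frac12+5\eta]$. For $3\leqslant m\leqslant n$ and distinct nodes $x_1,\ldots,x_m$ in $W$, let $p_m$ now be the polynomial of degree less than $m$ interpolating $f$ at all of them. Let $z_m$ minimise $p_m$ on $W$.

Rolle's theorem gives $|f''-p_m''|\leqslant M(10\eta)^{m-2}$ on $W$. For small $\eta$ we therefore have $p_m''\geqslant1/2$ there, and hence $|z_m-x^*|\leqslant2|p_m'(x^*)|$. Differentiate the remainder formula
$$f(x)-p_m(x)=\omega_m(x)f[x_1,\ldots,x_m,x].$$
Divided differences of order at most $n+1$ are bounded by $M$, so
$$|z_m-x^*|\leqslant2M\big(|\omega_m'(x^*)|+|\omega_m(x^*)|\big). \tag{13}$$

Take $x_i=\frac12+(i+1)\eta$ for $i=1,2,3$. Then $|z_3-x^*|=O(\eta^2)$, which settles the case $n=3$.

For $n\geqslant4$, put $a_1=1$ and $a_i=F_{i-1}$ for $i\geqslant2$, so that
$$a_1+\cdots+a_{m-1}=F_m\qquad(m\geqslant2).$$
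Suppose that $\eta^{a_i}\leqslant x_i-x^*=O(\eta^{a_i})$ for $i\leqslant m$, as holds for $m=3$. By (13), $|z_m-x^*|\leqslant K_m\eta^{F_m}$ for a known constant $K_m$. If $m\leqslant n-2$, continue with
$$x_{m+1}=z_m+(K_m+1)\eta^{F_m}.$$
This preserves the supposition, and the nodes are distinct and in $W$ for small $\eta$.

Put $z=z_{n-1}$. Since $|z-x^*|=O(\eta^{F_{n-1}})=o(\eta^{a_{n-1}})$, all the nodes so far lie to the right of $z$. Place the last node on the left, at
$$x_n=z-\Big(\sum_{i=1}^{n-1}\frac1{x_i-z}\Big)^{-1}. \tag{14}$$
Then $\omega_n'(z)=0$. Also $0<z-x_n\leqslant\min_{i<n}(x_i-z)$, so $x_n\in W$ and $|x_n-x^*|=O(\eta^{F_{n-2}})$.

Between $z$ and $x^*$ we have
$$\omega_n''=O(\eta^{a_1+\cdots+a_{n-2}})=O(\eta^{F_{n-1}}).$$
The mean value theorem and the bounds on the nodes therefore give
$$\omega_n'(x^*)=O(\eta^{2F_{n-1}}),\qquad\omega_n(x^*)=O(\eta^{F_{n-1}+2F_{n-2}}).$$
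Since $2F_{n-2}\geqslant F_{n-1}$, the upper bound follows from (13).

*Lower bound.* Write $u=x-\frac12$, and apply an arbitrary algorithm to
$$f(x)=u^2+\tau\Big(\xi_0+\eta\xi_1u+\sum_{l=2}^{n+1}\xi_lu^l\Big).$$
Choose $\tau>0$, depending only on $n$, so small that $f\in\mathcal G_n(\eta)$ with probability at least $3/4$ for every $0<\eta<1/2$. Lemma 2 applies to this finite family, with $\delta=1/4$. With probability at least $1/2$, both (6) and $f\in\mathcal G_n(\eta)$ hold. We work on this event, using the notation of Definition 4.

Let $0\leqslant m\leqslant n$, and let $z$ be a point of $Z_m$ nearest to $x^*$. As $z_0=1/2$, we have $e_m\leqslant\eta$ and $|z-\frac12|\leqslant2\eta$. Let $h$ be a monic polynomial of degree at most $n+1$ whose zeros lie in $[0,1]$ and include $x_1,\ldots,x_m$. For the present family, the denominator in (5) is
$$O\big(1+|h'(\tfrac12)|/\eta\big)=O\big(1+|h'(z)|/\eta\big).$$
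Thus (5) and (6) give, for a constant $c>0$,
$$e_m\geqslant c\min\big(\eta,|h'(z)|\big). \tag{15}$$
Taking $h=x-z$ shows that $e_0\geqslant c\eta$. Inductively every $e_m$ is positive, since either $e_m>e_{m-1}/2$ or Lemma 3(ii) applies to $h=\omega_m$.

Put $L=\log(1/\eta)$, and write $\preceq$ for inequality up to an additive constant. Define
$$D_i(m)=\max(d_i(m),L),\qquad S_m=\sum_{i=1}^mD_i(m),\qquad S_0=0.$$
The increment
$$y_m=S_m-S_{m-1}=\max(-\log|x_m-x^*|,L)$$
satisfies $y_m\leqslant D_1(m)\leqslant H_{m-1}\leqslant H_m$.

First, for $m\geqslant1$,
$$H_m\preceq S_m. \tag{16}$$
This is immediate if $e_m>\rho_1/2$. Otherwise apply (15) to $h=(x-z)\omega_m$, for which $|h'(z)|\geqslant2^{-m}\rho_1\cdots\rho_m$. In particular, $H_1\preceq S_1\leqslant H_0\preceq L$.

Call iteration $m\geqslant2$ *separated* if $8m\rho_1\leqslant\rho_2$ at that iteration. Using Lemma 3(i) and (15) in the first line, we have
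$$\begin{aligned}
&H_m\preceq S_m-D_1(m)\leqslant S_{m-1}&&\text{if $m$ is separated,}\\
&D_1(m)\preceq D_2(m)\leqslant D_1(m-1)&&\text{otherwise.}
\end{aligned} \tag{17}$$
Either line implies
$$2D_1(m)\preceq S_m\qquad(m\geqslant2). \tag{18}$$

We next claim that, for $m\geqslant2$,
$$H_m\preceq H_{m-1}+S_m-2D_1(m). \tag{19}$$
If $e_m>e_{m-1}/2$, this follows from (18). Otherwise Lemma 3(ii) and (15) give
$$H_m\preceq\max\Big(L,\ H_{m-1}-d_1(m)+\sum_{i=2}^md_i(m)\Big).$$
Both terms are bounded by the right-hand side of (19), because $D_1(m)\leqslant H_{m-1}$ and $D_1(m)-D_2(m)\leqslant d_1(m)-d_2(m)$.

Since $y_m\leqslant D_1(m)$, inequality (19) implies $H_m\preceq H_{m-1}+S_{m-1}-y_m$. Hence, for $1\leqslant j\leqslant n$ and $m\geqslant2$,
$$\begin{aligned}
F_jS_m+F_{j-1}H_m
&\preceq F_{j+1}S_{m-1}+F_{j-1}H_{m-1}+(F_j-F_{j-1})y_m\\
&\leqslant F_{j+1}S_{m-1}+F_jH_{m-1}.
\end{aligned}$$
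Iterating from $j=1$ gives
$$S_m\preceq F_mS_1+F_{m-1}H_1\preceq F_{m+1}L. \tag{20}$$

Since also $y_{m-1}\leqslant D_1(m)$, inequality (19) gives $H_m\preceq H_{m-1}+S_{m-2}$. For $n=3$ this yields $H_3\preceq H_1+S_1\preceq2L$. For $n\geqslant4$ there are three possibilities.

If iteration $n$ is separated, then (17) and (20) give
$$H_n\preceq S_{n-1}\preceq F_nL\leqslant2F_{n-1}L.$$
If iteration $n-1$ is separated, then
$$H_n\preceq H_{n-1}+S_{n-2}\preceq2S_{n-2}\preceq2F_{n-1}L.$$
If neither is separated, then $D_1(n)\preceq D_1(n-2)$ by (17). Inequalities (16), (18) and (20) now give
$$H_n\preceq S_n\preceq S_{n-2}+2D_1(n-2)\preceq2S_{n-2}\preceq2F_{n-1}L.$$

Thus, with probability at least $1/2$, $f$ belongs to $\mathcal G_n(\eta)$ and the error $|z_n-x^*|\geqslant\exp(-H_n)$ is at least a constant times $\eta^{2F_{n-1}}$. Averaging over $f$ and the seed proves the lower bound. □

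**Example 5.** The first exponents are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Interpolation bound $F_n$ | 2 | 3 | 5 | 8 | 13 | 21 |
| Minimax exponent $2F_{n-1}$ | 2 | 4 | 6 | 10 | 16 | 26 |

The ratio of the two rows tends to $2/\varphi=\sqrt5-1$. The whole gain is obtained from the single balancing step (14).

## 8. Conclusions

For non-degenerate minima of functions with smoothness $s>2$, and exact evaluations of $\nu\leqslant s$ Taylor coefficients, the maximal order of line search is the solution of (1). Neither memory, randomisation nor the exclusion of a null set of functions increases it. Cancellation can gain at most $\Delta_n$ in logarithmic accuracy, up to lower-order terms, but it costs $\kappa\Delta_n$ in the potential that governs later progress. At the last evaluation that cost is never paid, which accounts for the exponent $2F_{n-1}$.

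We have not treated degenerate minima, noisy evaluations or several variables. It also remains to determine the maximal order when values and derivatives can be requested separately, at different points and with different costs.
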